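\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{A Short Proof of an Explicit Convergence Bound\\ for High-order Joint Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint link embedding fits one set of latent factors to the pairwise links and the hyperlinks of a network. Yuan and Qu stated an exponential error bound for this estimator when hyperlinks depend on the cliques of the pairwise network. We give a short proof of their bound with explicit constants, for bounded latent factors and uniformly sampled hyperlinks. The proof consists of one exponential moment calculation and one union bound over a grid. The constants depend on the number of nodes and on the balance between the two sample sizes, and the penalty term in the rate carries the norm of the true factors. These three dependencies are not displayed in the original statement, and we show that none of them can be omitted. For unit weights, the dependency among links costs only a factor determined by the hyperlink order, however much the links overlap.

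\medskip
\noindent\textbf{Key words:} bounded differences, exponential inequality, hypergraph, latent factor model, link prediction, penalized least squares.
\end{abstract}

\section{Introduction}

A hyperlink records a relation among several nodes, such as the members of a social circle or the proteins of a complex. The same nodes usually have pairwise links as well, and a group whose members are all linked in pairs is more likely to form a hyperlink. Yuan and Qu \citep{YQ} model both kinds of links through shared latent factors, which they estimate by penalized least squares. Their main result, Theorem 4.1 of \citep{YQ}, is an exponential tail bound for the error of this joint link embedding (JLE) estimator. The difficulty is that the observations are dependent: a hyperlink is correlated with the pairs it contains, and through them with other hyperlinks.

Existing bounds of this type follow two main routes. The first is the large deviation theory for sieve and penalized estimators \citep{SW,Shen}, which combines chaining with a decomposition of the parameter space into shells. Related results are available for tensor factorization \citep{BQS} and hypergraph embedding \citep{ZW}. Yuan and Qu describe their proof as a large deviation argument for correlated links. It appears in a supplement that we have not seen, and we use none of their results. Alternatively, Zhu, Wang and Ren \citep{ZWR} bound likelihood ratios over a finite net to analyze directed hypergraphs. Among the network results known to us, theirs is the closest in method. However, it concerns the exact likelihood of independent hyperlinks, whereas the JLE criterion is a squared loss on dependent data. The recent multi-order model of \citep{Nie} also assumes independence given the latent factors.

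In this paper we show that a single grid suffices for the JLE. We average first over the choice of observed links, which leaves a linear function of the link noise. Two applications of the bounded differences inequality control that function, and the resulting quadratic term is absorbed by the expected excess loss. No chaining, shell decomposition or mixing coefficient is needed.

The ingredients are classical. Combining a Bernstein-type bound for squared loss with a union bound is due to Barron \citep{Barron}. Keeping a negative quadratic term in place of localization is the idea behind offset complexities \citep{LRS}. Our sampling step is an instance of Hoeffding's comparison of sampling with and without replacement \citep{Hoeffding}. Our contribution is the calculation that makes these ideas work under clique dependency.

The statement itself needs some care, because \citep{YQ} does not specify its constants. If they may depend on the network arbitrarily, the inequality has no content. If they must be positive and independent of the network, it is false. We therefore prove it with explicit constants, for bounded latent factors and uniformly sampled hyperlinks. We also show by lower bounds that the number of nodes, the norm of the true factors and the balance of the sample sizes all have to appear.

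This paper is organized as follows. Section 2 fixes the notation, and Section 3 recalls the model and the estimator. Section 4 states the results and compares them with the original theorem. Section 5 discusses their scope. All proofs are in the Supplementary Materials at the end of the paper.

\section{Background and Notations}

Consider $N$ nodes and a hyperlink order $m$ with $3\le m\le N$. Let $\cP$ be the set of node pairs and $\cH$ the set of $m$-element sets of nodes. We write $s$ for a member of $\cP$, $h$ for a member of $\cH$, and $e$ for a member of either set. Put
\[
M=|\cP|+|\cH|,\qquad \mu=\binom m2 .
\]
Every $e$ has a status $Y_e\in\{0,1\}$. The statuses are observed on $\Omega=\Omega_1\cup\Omega_2$, where $\Omega_1\subset\cP$ and $\Omega_2\subset\cH$ have given sizes $n_1,n_2\ge1$. Let
\[
n=n_1+n_2,\qquad n_*=\min(n_1,n_2),\qquad p_e=P(e\in\Omega).
\]
In \citep{YQ}, the numbers $M,n_1,n_2$ are denoted by $n_{N,m},|\Omega_{\mathbf Y}|,|\Omega_{\mathcal Y}|$.

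Overlap among links is measured in \citep{YQ} by $C_0$, the largest number of members of $\Omega_2$ that contain one observed pair. We use the mean overlap
\[
D=\mu n_2/|\cP| .
\]
If $\Omega_2$ is uniformly distributed, then $\sum_{h\supset s}p_h=D$ for every pair $s$.

For an estimate $\hat\Theta=(\hat\theta_e)$ of the true link probabilities $\Theta_0=(\theta_e^0)$, the error is
\[
\err(\hat\Theta)=\frac{\|\hat\Theta-\Theta_0\|_F}{\sqrt M}
=\Big\{\frac1M\sum_e(\hat\theta_e-\theta_e^0)^2\Big\}^{1/2},
\]
where the sum includes the unobserved links.

\section{Methodology}

The model and the estimator in this section are those of \citep{YQ}.

\subsection{Pairwise Links and Hyperlinks in Latent Space}

Let $Z\in\mathbb R^{N\times r}$ have rows $Z_1,\dots,Z_N$, let $\sigma$ be the logistic function, and fix a weight $\beta$. The link probabilities $\Theta(Z)=(\theta_e(Z))$ are
\[
\theta_{\{i,j\}}(Z)=\sigma(Z_i^TZ_j),\qquad
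\theta_h(Z)=\sigma\Big(\sum_{\{i,j\}\subset h}Z_i^TZ_j
+\beta\sum_{k=1}^r\psi_{k,h}\prod_{i\in h}|Z_{ik}|\Big).
\]
Here $\psi_{k,h}=1$ if the numbers $Z_{ik}$, $i\in h$, are all nonnegative or all negative, and $\psi_{k,h}=-1$ otherwise. The true factors are $Z_0$, and $\Theta_0=\Theta(Z_0)$.

The statuses are generated in two stages. First, the $Y_s$ are independent Bernoulli variables with means $\theta_s^0$. Let $\Delta_h=\prod_{s\subset h}Y_s$ indicate that $h$ is a clique. Given all pairwise statuses, the $Y_h$ are then drawn independently with
\begin{equation}\label{model}
\E\big[Y_h\mid (Y_s)_{s\in\cP}\big]=\theta_h^0+\rho_h(\Delta_h-\E\Delta_h),
\qquad 0\le\rho_h\le\rho\le1 .
\end{equation}
Thus $Y_h$ has mean $\theta_h^0$, and a clique raises its conditional probability by $\rho_h$.

\subsection{Joint Embedding Estimation}

Given positive hyperlink weights $w_h$, the joint loss is
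\[
\ell(Z)=\sum_{e\in\Omega}a_e\{Y_e-\theta_e(Z)\}^2,\qquad
a_s=\frac1{n_1},\quad a_h=\frac{w_h}{n_2}.
\]
Let $\lambda,\tau\ge0$. A JLE estimator is $\hat\Theta=\Theta(\hat Z)$, where $\hat Z$ belongs to a search space $\mathcal Z$ and
\begin{equation}\label{est}
\ell(\hat Z)+\lambda\|\hat Z\|_F^2\le\inf_{Z\in\mathcal Z}\big\{\ell(Z)+\lambda\|Z\|_F^2\big\}+\tau .
\end{equation}

\section{Theoretical Results}

We work in the model of Section 3 under two assumptions.

\medskip
\noindent(C1): $Z_0\in\mathcal Z=[-C,C]^{N\times r}$ and $1\le\beta\le C'$.

\medskip
\noindent(C2): $\Omega_1$, $\Omega_2$ and the array of statuses are mutually independent, and $\Omega_2$ is uniform among the subsets of $\cH$ of size $n_2$. The set $\Omega_1$ is uniform as well or, provided $m\le N-3$, has an arbitrary distribution.

\medskip
\noindent\textbf{Remark 4.1}: Assumption (C1) is the one made in \citep{YQ}. Assumption (C2) covers their independent uniform sampling, conditionally on the sample sizes. It also covers their dependent observation of pairs, for any value of the observation dependency $\rho_{obs}$.

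\medskip
Theorem 4.1 of \citep{YQ} asserts that, for $\tau=O(\varepsilon^2)$ and a constant $c\ge0$,
\begin{equation}\label{YQ}
P\{\err(\hat\Theta)\ge\eta\}\le11\exp\Big\{-\frac{c\,n\eta^2}{(1+C_0\rho)^2}\Big\},
\qquad \eta=\max(\varepsilon,\lambda^{1/2}),
\end{equation}
with the rate $\varepsilon\sim(1+C_0\rho)/\sqrt n$ attained for $\lambda\asymp\varepsilon^2$. The size of $c$ matters here. Since $\err\le1$ and $n\le M$, the choice $c=1/M$ makes \eqref{YQ} true for every estimator with values in $[0,1]$. To give explicit constants, we put
\[
B=rm(mC^2+C'C^m),\qquad L=1+Nr\log(3+BM).
\]
The number $L$ does not depend on the sample sizes. It is of order $N\log N$ when $r,m,C,C'$ are fixed.

\begin{theorem}\label{main}
Assume (C1) and (C2), and let $w\in(0,1]$ satisfy $w\le w_h\le1/w$ for all $h$. Define
\[
c=\frac{w^2}{80(1+\mu^2\rho^2)}\cdot\frac{n_*}{n},\qquad
K=\frac{4\|Z_0\|_F}{\sqrt w},
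\]
and let $\varepsilon>0$ satisfy $\varepsilon^2\ge 2L/(cn)+16\tau/w$. Then every JLE estimator satisfies
\begin{equation}\label{bound}
P\{\err(\hat\Theta)\ge\eta\}\le\exp(-c\,n\eta^2)
\qquad\text{for all }\eta\ge\max(\varepsilon,K\lambda^{1/2}).
\end{equation}
\end{theorem}

The overlap $C_0$ does not occur in \eqref{bound}, and the right side is smaller than that of \eqref{YQ} whatever nonnegative value is given to $C_0$. With the tuning of \citep{YQ}, we recover their inequality as printed.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $\varepsilon_0=(1+C_0\rho)/\sqrt n$ for any number $C_0\ge0$, and suppose that $\lambda,\tau\le\kappa\varepsilon_0^2$. Then \eqref{YQ} holds with the above $c$, with $1$ in place of $11$, and with
\[
\varepsilon=\big\{2L/c+\kappa(K^2+16/w)\big\}^{1/2}\,\frac{1+C_0\rho}{\sqrt n}.
\]
\end{corollary}

For fixed $r,m,C,C',w$ and $\lambda,\tau=O(1/n)$, Theorem \ref{main} gives an error of order at most $\sqrt{N\log N/n_*}$, with probability at least $1-\exp(-2L)$. The smaller sample size enters because the two parts of the loss are averaged separately. If every observation has the same weight, the same proof gives the total sample size, in a norm that reflects the sampling.

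\begin{theorem}\label{pooled}
Assume (C1) and (C2), with $\Omega_1$ uniform and $w_h=n_2/n_1$ for all $h$. Put $V=1+\mu\rho^2D$ and $\err_p(\hat\Theta)^2=n^{-1}\sum_ep_e(\hat\theta_e-\theta_e^0)^2$. Then every JLE estimator satisfies
\[
P\{\err_p(\hat\Theta)\ge\eta\}\le\exp\Big(-\frac{n\eta^2}{40V}\Big)
\]
for all $\eta>0$ with $\eta^2\ge40VL/n+4\lambda\|Z_0\|_F^2+4\tau$. If $n_1/|\cP|=n_2/|\cH|$, then $\err_p=\err$.
\end{theorem}

Under uniform sampling, \citep{YQ} takes $C_0$ to be of the order of $D$. Since $V\le\mu(1+D\rho)^2$, Theorem \ref{pooled} gives the exponent of \eqref{YQ} with $D$ for $C_0$ and $c=1/(40\mu)$. For fixed $m$, it also reduces the factor $1+D\rho$ in the rate to $1+\sqrt D\rho$.

The next theorem explains the presence of $L$, $K$ and $n_*/n$ in Theorem \ref{main}. It is not used in the proof of the upper bounds.

\begin{theorem}\label{lower}
Fix $m\ge3$. Let $\rho=0$, $\beta=1$ and $C=2$, and assume (C2) with $\Omega_1$ uniform. There is $\gamma>0$, depending only on $m$, such that the following hold for all large $N$.
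\begin{enumerate}
\item[(a)] Let $r=1$ and $n\ge N$. For every estimator there is $Z_0\in\mathcal Z$ with $P\{\err(\hat\Theta)\ge\gamma\sqrt{N/n}\}\ge1/2$.
\item[(b)] Let $r=1$, $Z_0=(1,\dots,1)^T$, $w_h\equiv1$, $\lambda\ge8/N$ and $\tau\le1/2$. Then every JLE estimator has $\err(\hat\Theta)\ge\gamma$, whatever the data.
\item[(c)] Let $r=2$, $n_1=|\cP|$ and $n_2=1$. For every estimator there is $Z_0\in\mathcal Z$ with $P\{\err(\hat\Theta)\ge\gamma\}\ge1/4$.
\end{enumerate}
\end{theorem}

By (a), inequality \eqref{YQ} fails if $c>0$ and $\varepsilon\sqrt n$ are both independent of $N$: for $\lambda=\gamma^2N/n$, its right side tends to zero while its left side stays at least $1/2$. Part (b), with $\lambda=8/N$, $\tau=0$ and $n_1=n_2=|\cP|$, shows that $K$ cannot be replaced by $o(\|Z_0\|_F)$ in \eqref{bound}. In (c) we have $L/n\to0$ and yet no estimator is consistent, so the factor $n_*/n$ cannot be deleted from $c$.

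\section{Discussion}

The proof uses the form of the link probabilities only through a Lipschitz bound, and it uses the dependency among links only through Lemma \ref{noise} below. For unit weights the overlap disappears for a simple reason. A pair lies in $D$ observed hyperlinks on average, and each has weight $1/n_2$. Their total weight is $\mu/|\cP|$, which is at most $\mu$ times the weight of one observed pair.

For comparable sample sizes and fixed rank and order, our upper and lower bounds differ by a factor $\sqrt{\log N}$. We have not determined the best dependence on the ratio $n_1/n_2$, and we make no claim that the JLE outperforms estimators based on one type of link. The second theorem of \citep{YQ}, on hyperlink augmentation, concerns a different estimator and is not treated here.

\section*{Supplementary Materials}

\subsection*{S.1\quad The Exponential Moment Bound}

We use two classical inequalities.

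\emph{Maclaurin's inequality} \citep[Theorem 52]{HLP}. For finitely many nonnegative numbers with mean $\bar x$, the average of their products over all $k$-element subsets is at most $\bar x^k$.

\emph{Bounded differences} (\citep{McD}; see also the proof of \citep[Theorem 6.2]{BLM}). If a function $F$ of independent variables changes by at most $c_i$ when only the $i$th variable changes, then $\log\E\exp(F-\E F)\le\frac18\sum_ic_i^2$.

Throughout this subsection (C1) and (C2) hold, and $\Omega_1$ is either uniform or deterministic. Write $\xi_e=Y_e-\theta_e^0$.

\begin{lemma}\label{noise}
For nonnegative numbers $x_e$ and real numbers $b_e$,
\begin{align}
\E\prod_{e\in\Omega}x_e&\le\exp\Big\{\sum_ep_e(x_e-1)\Big\},\label{samp}\\
\log\E\exp\Big(\sum_eb_e\xi_e\Big)&\le\frac18\sum_hb_h^2
+\frac18\sum_s\Big(|b_s|+\rho\sum_{h\supset s}|b_h|\Big)^2.\label{subg}
\end{align}
\end{lemma}

\begin{proof}
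By independence, it suffices to check \eqref{samp} for $\Omega_1$ and $\Omega_2$ separately. For a deterministic set, use $x\le\exp(x-1)$. For a uniform set of size $k$, Maclaurin's inequality gives the bound $\bar x^k\le\exp\{k(\bar x-1)\}$, as required.

For \eqref{subg}, condition on the pairwise statuses. The $Y_h$ are then independent, so \eqref{model} and bounded differences bound the conditional expectation by $\exp(\frac18\sum_hb_h^2+F)$, where
\[
F=\sum_sb_s\xi_s+\sum_hb_h\rho_h(\Delta_h-\E\Delta_h).
\]
This is a centered function of the independent variables $Y_s$. Changing $Y_s$ changes it by at most $|b_s|+\rho\sum_{h\supset s}|b_h|$. Apply bounded differences again.
\end{proof}

\begin{lemma}\label{key}
Put $R(Z)=\sum_ep_ea_e\{\theta_e(Z)-\theta_e^0\}^2$. Let $v$ satisfy $a_s\le v$ and $(1+\mu\rho^2D)a_h\le v$ for all $s$ and $h$. Then
\[
P\{R(\hat Z)\ge x\}\le\exp\Big(-\frac{x}{40v}\Big)
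\qquad\text{for all }x\ge40vL+4\lambda\|Z_0\|_F^2+4\tau .
\]
\end{lemma}

\begin{proof}
Let $t=1/(10v)$ and $X(Z)=\ell(Z_0)-\ell(Z)+R(Z)/2$.

\medskip
\noindent\textbf{Step 1: A fixed $Z$.} We show that
\begin{equation}\label{mgf}
\E\exp\{tX(Z)\}\le1 .
\end{equation}
Write $R=R(Z)$, $d_e=\theta_e(Z)-\theta_e^0$ and $u_e=ta_e\le1/10$. Then $t\{\ell(Z_0)-\ell(Z)\}=\sum_{e\in\Omega}u_eg_e$, where
\[
g_e=2d_e\xi_e-d_e^2=d_e\{2Y_e-\theta_e^0-\theta_e(Z)\},\qquad |g_e|\le2|d_e|\le2 .
\]
Put $Q_e=p_eu_e^2d_e^2$ and $b_e=2p_eu_ed_e$. Condition on all statuses, apply \eqref{samp} with $x_e=\exp(u_eg_e)$, and use $\exp(y)-1\le y+y^2$ for $|y|\le1$. This gives
\begin{equation}\label{lin}
\E\big[\exp\{tX(Z)\}\mid(Y_e)\big]\le\exp\Big(-\frac{tR}2+4\sum_eQ_e+\sum_eb_e\xi_e\Big).
\end{equation}
We have $b_e^2\le4Q_e$. Since $\sum_{h\supset s}p_h=D$, the Cauchy--Schwarz inequality gives $(\sum_{h\supset s}|b_h|)^2\le4D\sum_{h\supset s}Q_h$. Each $h$ contains $\mu$ pairs, so \eqref{subg} and $(y+z)^2\le2y^2+2z^2$ yield
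\[
\log\E\exp\Big(\sum_eb_e\xi_e\Big)\le Q:=\sum_sQ_s+(1+\mu\rho^2D)\sum_hQ_h .
\]
By the choice of $v$, we have $\sum_eQ_e\le Q\le t^2vR=tR/10$. The expectation of \eqref{lin} is therefore at most $\exp(-tR/2+5Q)\le1$.

\medskip
\noindent\textbf{Step 2: One grid.} As a function of one coordinate $Z_{ik}$, $i\in h$, the term $\psi_{k,h}\prod_{j\in h}|Z_{jk}|$ vanishes at zero and is linear on each side of zero. On $\mathcal Z$ its slopes are at most $C^{m-1}$ in absolute value. Hence, if $Z,Z'\in\mathcal Z$ differ by at most $\delta$ in each entry,
\[
|\theta_e(Z)-\theta_e(Z')|\le(2\mu rC+C'rmC^{m-1})\delta\le B\delta/C .
\]
Divide $[-C,C]$ into $\lceil BM\rceil$ equal intervals, and let $\mathcal G$ be the set of matrices whose entries are midpoints of these intervals. Then $\log|\mathcal G|\le L-1$, and rounding $Z$ to $\mathcal G$ changes each $\theta_e$ by at most $1/M$. Both $\ell$ and $R$ are sums of at most $M$ squares of numbers in $[-1,1]$, with coefficients at most $v$. So rounding changes each of them by at most $2v$, and changes $X$ by at most $3v$. By \eqref{mgf},
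\begin{equation}\label{union}
\E\exp\{tX(\hat Z)\}\le\exp(3tv)\sum_{Z\in\mathcal G}\E\exp\{tX(Z)\}\le\exp(L).
\end{equation}

\noindent\textbf{Step 3: The estimator.} By \eqref{est}, $\ell(Z_0)-\ell(\hat Z)\ge-\lambda\|Z_0\|_F^2-\tau$. Thus $R(\hat Z)\ge x$ implies
\[
tX(\hat Z)\ge t\Big(\frac x2-\lambda\|Z_0\|_F^2-\tau\Big)\ge L+\frac{x}{40v}.
\]
Markov's inequality and \eqref{union} finish the proof.
\end{proof}

\subsection*{S.2\quad Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem \ref{main}]
If $\Omega_1$ is not uniform, condition on it, so that it becomes deterministic. Take $v=(1+\mu^2\rho^2)/(wn_*)$. Then $a_s\le v$, and since $n_*\le|\cP|$,
\[
(1+\mu\rho^2D)a_h\le\frac1w\Big(\frac1{n_2}+\frac{\mu^2\rho^2}{|\cP|}\Big)\le v .
\]
Put $x=w\eta^2/2$. As $cn=w/(80v)$, we have $x/(40v)=cn\eta^2$ and
\[
x\ge\frac w4(\varepsilon^2+K^2\lambda)\ge40vL+4\tau+4\lambda\|Z_0\|_F^2 .
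\]
By Lemma \ref{key}, it remains to show that $\err(\hat\Theta)\ge\eta$ implies $R(\hat Z)\ge x$.

If $\Omega_1$ is uniform, then $p_ea_e\ge w/M$ for all $e$, so $R(\hat Z)\ge w\err(\hat\Theta)^2$. Otherwise $3\le m\le N-3$, so $|\cH|\ge\binom N3$. We still have $p_ha_h\ge w/M$, and bounding each pairwise error by one gives
\[
\err(\hat\Theta)^2\le\frac{R(\hat Z)}w+\frac{|\cP|}M\le\frac{R(\hat Z)}w+\frac3{N+1}.
\]
The last term is at most $\eta^2/2$, because $\eta^2\ge2L/(cn)\ge160N/n_1\ge320/(N-1)$. The implication therefore holds in both cases.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The stated $\varepsilon^2$ is at least each of $2L/(cn)+16\tau/w$, $K^2\lambda$ and $\lambda$. Hence $\max(\varepsilon,\lambda^{1/2})=\varepsilon$ is an admissible $\eta$ in \eqref{bound}. Now use $1+C_0\rho\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pooled}]
Here $a_e=1/n_1$ for all $e$, so $R(\hat Z)=(n/n_1)\err_p(\hat\Theta)^2$. Apply Lemma \ref{key} with $v=V/n_1$ and $x=n\eta^2/n_1$, which is admissible because $n\ge n_1$. If the two sampling fractions agree, then $p_e=n/M$ for all $e$, and $\err_p=\err$.
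\end{proof}

\subsection*{S.3\quad Proof of Theorem \ref{lower}}

Distances between arrays of probabilities are measured by $\|\cdot\|_F/\sqrt M$, and all constants depend only on $m$. For large $N$, any set of at least $N/16$ nodes contains at least $17^{-m}M$ members of $\cH$. So if two arrays differ by at least $\delta$ on every $h$ inside such a set, their distance is at least $17^{-m/2}\delta$. We take $\gamma$ to be the smallest of the three constants obtained below.

\medskip
(a) We use the standard reduction to testing, with two facts from \citep[Chapter 2]{Tsy}. By the Varshamov--Gilbert bound, for $N\ge8$ there is $U\subset\{0,1\}^N$ with $|U|\ge2^{N/8}$ and pairwise Hamming distances at least $N/8$. By Fano's inequality, if $|U|$ laws have pairwise Kullback--Leibler divergences at most $I$, then every test among them errs with probability at least $1-(I+\log2)/\log|U|$ under one of the laws.

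For $\omega\in U$ and $0<\delta\le1$, let $Z_i^\omega=1+\delta\omega_i$. On $[1,2]^N$, each $\theta_e$ is bounded away from $0$ and $1$, and its partial derivatives in $Z_i$, $i\in e$, lie between two positive constants. The statuses are independent, and the divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/\{q(1-q)\}$. So the laws of the data have pairwise divergences at most $\alpha_1n\delta^2$, for a constant $\alpha_1$.

For $\omega\ne\omega'$, one of the sets $\{i:\omega_i>\omega_i'\}$ and $\{i:\omega_i<\omega_i'\}$ has at least $N/16$ elements. On every $h$ inside this set, the two probabilities differ by at least a constant times $\delta$. Thus $\Theta(Z^\omega)$ and $\Theta(Z^{\omega'})$ are at distance at least $2\alpha_2\delta$, for a constant $\alpha_2>0$.

Take $\delta=\delta_0\sqrt{N/n}$, where $0<\delta_0\le1$ and $\alpha_1\delta_0^2\le(\log2)/32$. For $N\ge32$, the test that selects the array nearest to $\hat\Theta$ errs with probability at least $3/4-8/N\ge1/2$ under some $\omega$. When it errs, $\err(\hat\Theta)\ge\alpha_2\delta$.

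\medskip
(b) Since $\ell(0)=1/2$, comparison with $Z=0$ in \eqref{est} gives $\|\hat Z\|_F^2\le1/\lambda\le N/8$. So at least $N/2$ nodes have $|\hat Z_i|\le1/2$. For every $h$ consisting of such nodes, $\hat\theta_h\le\sigma\{(\mu+1)/4\}$, whereas $\theta_h^0=\sigma(\mu+1)$. The error is therefore at least a positive constant.

\medskip
(c) Let all rows of $Z_0$ equal $(1,1)$, or let all equal $(\sqrt2,0)$. Every pairwise probability is $\sigma(2)$ in both cases. The hyperlink probabilities are $\sigma(2\mu+2)$ and $\sigma(2\mu+2^{m/2})$, respectively. Since $m\ge3$, the two arrays are at distance at least $2\alpha_3$, for a constant $\alpha_3>0$.

In both cases the single observed hyperlink is present with probability at least $1/2$. Conditionally on this event, the data have the same law in the two cases. Every value of $\hat\Theta$ is at distance at least $\alpha_3$ from one of the two arrays, so for one of them this happens with conditional probability at least $1/2$. For the corresponding $Z_0$, we have $P\{\err(\hat\Theta)\ge\alpha_3\}\ge1/4$. \qed

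{\footnotesize
\begin{thebibliography}{99}

\bibitem{YQ} Y. Yuan and A. Qu. High-order joint embedding for multi-level link prediction. \emph{Journal of the American Statistical Association}, 118:1692--1706, 2023. arXiv:2111.05265.

\bibitem{SW} X. Shen and W. H. Wong. Convergence rate of sieve estimates. \emph{Annals of Statistics}, 22:580--615, 1994.

\bibitem{Shen} X. Shen. On the method of penalization. \emph{Statistica Sinica}, 8:337--357, 1998.

\bibitem{BQS} X. Bi, A. Qu and X. Shen. Multilayer tensor factorization with applications to recommender systems. \emph{Annals of Statistics}, 46:3308--3333, 2018.

\bibitem{ZW} Y. Zhen and J. Wang. Community detection in general hypergraph via graph embedding. \emph{Journal of the American Statistical Association}, 118, 2023. arXiv:2103.15035.

\bibitem{ZWR} G. Zhu, H. Wang and M. Ren. Directed hypergraphs: tensor representation, embedding modeling, and community detection. arXiv:2611.29655, 2026.

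\bibitem{Nie} R. Nie, M. Wang, S. Zhang, M. Ren and G. Zhu. Cross-order information-guided estimation for non-uniform hypergraphs. arXiv:2611.32430, 2026.

\bibitem{Barron} A. R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, pages 561--576. Kluwer, 1991.

\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood and G. P\'olya. \emph{Inequalities}, second edition. Cambridge University Press, 1952.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

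\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}}

\end{document}
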